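\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\gap}{\mathrm{gap}}
\DeclareMathOperator{\parab}{par}
\DeclareMathOperator{\dist}{dist}

\title{\bf Certification of transcendental inequalities by SDP and max-plus approximation: sharp rates and convergence at a fixed relaxation order}
\author{Claude}
\date{Autonomous unpublished manuscript}

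\begin{document}
\maketitle

\begin{abstract}
We study certified lower bounds, on a compact semialgebraic set, for a function built from semialgebraic functions and univariate transcendental functions. The algorithm of Allamigeon, Gaubert, Magron and Werner encloses the transcendental functions by adaptively chosen parabolas. Its iterates are known to accumulate at global minimizers, provided that semidefinite relaxations solve every subproblem exactly. We make this theorem quantitative, and then remove its hypothesis. The original algorithm has error $O(1/i^2)$ after $i$ iterations in every dimension, and converges geometrically under quadratic growth. Both rates are sharp. A variant with the same parabolas, run at any relaxation order $k$, has error $O(1/i^2)+O(k^{-\theta})$ for some $\theta>0$. If the minimizers are nondegenerate, it converges geometrically at one fixed order, and reaches accuracy $\eps$ with semidefinite programs of size $O(\log(1/\eps))$. By contrast, imposing the parabolas as plain cuts can require order $\Omega(\eps^{-1/2})$.
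\end{abstract}

\section{INTRODUCTION}

\paragraph{Lower bounds for transcendental functions.}
Let $K\subset\R^n$ be a nonempty compact set defined by finitely many polynomial inequalities $g_j\geq0$. Let $f$ be an expression made of semialgebraic operations and of $q\geq1$ univariate functions such as $\arctan$ or $\exp$. Our subject is the problem
\begin{equation}
f^*:=\min_{x\in K}f(x),
\end{equation}
whose set of minimizers is denoted by $X^*$, and the cost of a certificate for
\begin{equation}\label{eq:goal}
\forall x\in K,\quad f(x)\geq f^*-\eps .
\end{equation}
To prove a strict inequality $f>0$ one needs $\eps<f^*$, so tight inequalities correspond to small values of $\eps$.

\paragraph{Motivations.}
Allamigeon, Gaubert, Magron and Werner~\cite{AGMW} designed the algorithm \texttt{samp\_optim} for the inequalities of the Flyspeck project. It bounds each univariate function by a maximum and a minimum of tangent parabolas. It then minimizes the resulting underestimator of $f$ by Lasserre's relaxations~\cite{Las}, and adds parabolas at the point found. The convergence theorem of~\cite[Sec.~III-B]{AGMW} assumes that the relaxation order is always large enough to deliver a global minimizer of the underestimator. It concludes that all accumulation points lie in $X^*$.

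This theorem bounds neither the number of iterations nor the order, and the question of how to balance the order against the number of parabolas is raised in~\cite{AGMW}. The method was developed further in~\cite{MAGW,Formal}. To our knowledge, the convergence theory of the adaptive algorithm has remained qualitative.

\begin{example}\label{ex:fly}
The Flyspeck inequality 9922699028, the main example of~\cite{AGMW}, has the form $l+\arctan u\geq0$ on a box of $\R^6$. Here $l$ is affine in the $\sqrt{x_j}$, and $u=\partial_4\Delta/\sqrt{4x_1\Delta}$ for a cubic polynomial $\Delta$. The error estimate of~\cite{AGMW}, combined with a covering of the box, gives accuracy $O(i^{-1/3})$ after $i$ exact iterations. We shall obtain $17/i^2$.
\end{example}

Several neighbouring results are known. A grid fixed in advance approximates a univariate function with $O(\eps^{-1/2})$ parabolas~\cite{GMQ}; see also~\cite{GBM}. Adaptive envelopes of paraboloids go back to Breiman and Cutler~\cite{BC}. Their Lipschitz counterparts have been analysed by packing near-optimal subsets of $K$ scale by scale~\cite{BCDG,BCG}. The methods of~\cite{SSW,BGS} refine each nonlinearity separately and rely on an exact mixed-integer solver. For polynomial data, Lasserre's hierarchy converges at a polynomial rate~\cite{BM}, and finitely under second-order conditions~\cite{Sch,Mar,Nie}. Ahmadi, Dash, Hua and Stellato~\cite{ADHS} keep the degree of polynomial certificates fixed by splitting the domain, with a bound on the number of regions that is exponential in the dimension. Certificates for polynomials in D-finite functions are studied in~\cite{Dfin}.

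\paragraph{Contribution.}
We strengthen the convergence theorem of~\cite{AGMW} in three ways.
\begin{enumerate}
\item \emph{Rates for the original algorithm} (Theorem~\ref{th:rate}). Under a weaker hypothesis on the subproblems, at most $W\sqrt{8/\eps}$ iterations have a gap larger than $\eps$. The constant $W$ is explicit and does not involve $n$. Under quadratic growth the count is $O(\log(1/\eps))$.
\item \emph{No exactness hypothesis} (Theorem~\ref{th:main}, the main result). We change the way the parabolas enter the semidefinite program (SDP), and the rule that selects new ones. At any order $k$, the error after $i$ iterations is then at most $180\,qW^2/i^2+O(k^{-\theta})$. If the minimizers are nondegenerate, a fixed order gives geometric convergence to $f^*$. The size of the SDP grows only linearly with $i$.
\item \emph{Lower bounds} (Section~\ref{sec:lower}). Both counts in the first item are sharp. For sums of analytic terms, as in Example~\ref{ex:fly}, the original algorithm matches the best placement of its parabolas, up to a constant factor and an additive logarithm. If the parabolas are imposed as plain cuts, no fixed order suffices, even for $1-\cos x$.
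\end{enumerate}

Section~\ref{sec:pre} collects the notation and the results that we quote. Section~\ref{sec:rate} treats the original algorithm, and Section~\ref{sec:cells} the variant. The lower bounds are proved in Section~\ref{sec:lower}.

\section{NOTATION AND PRELIMINARY RESULTS}\label{sec:pre}

\subsection{Quadratic Modules and SOS}

Let $h=(h_j)$ be a finite list of polynomials in $y\in\R^{\bar n}$, $\bar n\geq2$, and put $h_0=1$. We write $M_k(h)$ for the set of sums $\sum_j\sigma_jh_j$ in which each $\sigma_j$ is a sum of squares (SOS) and $\deg\sigma_jh_j\leq2k$. We set $M(h)=\bigcup_kM_k(h)$ and $Y=\{y:h(y)\geq0\}$.

Suppose that $Y\neq\emptyset$ and that $h$ contains a ball constraint $R^2-|y|^2$. The following facts are standard~\cite{Put,JH}. The constant $1$ is interior to $M_k(h)$ in the space $\R_{2k}[y]$ of polynomials of degree at most $2k$. A linear form $L$ with $L(1)=1$ that is nonnegative on $M_k(h)$ satisfies $|L(y^\alpha)|\leq R^{|\alpha|}$ for $|\alpha|\leq2k$. If it is nonnegative on all of $M(h)$, it is given by a probability measure on $Y$. The next two theorems are stated under the same assumption on $h$.

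\begin{theorem}[{Baldi and Mourrain~\cite[Th.~1.7]{BM}}]\label{th:BM}
There are $c_0,b_0>0$, depending only on $h$, such that every nonconstant polynomial $P$ with $\min_YP>0$ belongs to $M_k(h)$ as soon as
\[
k\geq c_0\Bigl(\deg P\cdot\max_{[-R,R]^{\bar n}}|P|\,\big/\min_YP\Bigr)^{b_0}.
\]
\end{theorem}

\begin{theorem}[{Scherer and Hol~\cite{SH}; see~\cite[Th.~13]{KS}}]\label{th:SH}
A symmetric polynomial matrix that is positive definite on $Y$ can be written $\sum_jh_jB_j^TB_j$, with rectangular polynomial matrices $B_j$.
\end{theorem}

We also use three classical results.
\begin{itemize}
\item \emph{Markov--Luk\'acs.} A univariate polynomial of degree at most $2d$ that is nonnegative on $[a-\delta,a+\delta]$ lies in $M_d(\delta^2-(u-a)^2)$.
\item \emph{Jackson.} A Lipschitz function on a compact interval is within $O(1/D)$ of a polynomial of degree at most $D$.
\item \emph{Finsler.} Let $H$ and $\Theta\succeq0$ be continuous symmetric matrix functions on a compact set. If $H$ is positive definite on $\ker\Theta$ at every point, then $H+\Gamma\Theta\succ0$ everywhere for large $\Gamma$.
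\end{itemize}

\subsection{Syntax Trees and Parabolas}

As in~\cite{AGMW}, $f$ is given by a tree $t$. Its leaves belong to the algebra $\mathcal A$ obtained from polynomials by $+,-,\times,/$, roots, $|\cdot|$, $\sup$ and $\inf$, all operations being defined on $K$. The other nodes are binary operations $+,-,\times,/$, or univariate functions $r_v$, $v=1,\dots,q$. The argument of $r_v$ at the point $x$ is $u_v(x)$.

Every node $c$ comes with a compact interval $J_c$ of positive length that contains its values on $K$. The intervals of denominators avoid $0$. We write $I_v$ for the interval of the argument of $r_v$, and assume that $r_v$ is $C^2$ near $I_v$. Fix $\gamma_v>0$ with $\gamma_v\geq\max_{I_v}|r_v''|$, and set
\[
\parab^\pm_{v,a}(u):=r_v(a)+r_v'(a)(u-a)\pm\frac{\gamma_v}{2}(u-a)^2 .
\]
For $a,u\in I_v$, Taylor's formula gives
\begin{equation}\label{eq:par}
0\leq r_v(u)-\parab^-_{v,a}(u)\leq\gamma_v(u-a)^2,\qquad
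0\leq\parab^+_{v,a}(u)-r_v(u)\leq\gamma_v(u-a)^2 .
\end{equation}

We give each edge of $t$ a positive weight. Below a binary node, the weight is a Lipschitz constant of the operation in the corresponding argument, on the product of the intervals of the two children. Below $r_v$, it is $\max_{I_v}|r_v'|+\gamma_v|I_v|$, a Lipschitz constant for $r_v$ and all its parabolas. Let $\Lambda_v$ be the product of the weights on the path from the root to the node $r_v$, and put
\[
\kappa_v:=\Lambda_v\gamma_v,\qquad W:=\sum_{v=1}^q|I_v|\sqrt{\kappa_v}.
\]
Unspecified constants depend only on the data fixed so far, and on the lifting of Section~\ref{sec:relax}.

\section{CONVERGENCE RATE OF THE MAX-PLUS UNDERESTIMATORS}\label{sec:rate}

\subsection{The Adaptive Algorithm}

A finite nonempty set $S\subset K$ of control points defines
\[
r_v^-:=\max_{a\in u_v(S)}\parab^-_{v,a},\qquad r_v^+:=\min_{a\in u_v(S)}\parab^+_{v,a}.
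\]
Estimators $c^-\leq c\leq c^+$ of every node are built in~\cite{AGMW} as follows. Leaves are kept exact. Binary nodes use interval arithmetic at each point $x$. The node $r_v(c)$ receives $r_v^-(c^-)$ and $r_v^+(c^+)$ if $r_v$ is nondecreasing on $I_v$, with $c^-$ and $c^+$ exchanged if it is nonincreasing. In this section $r_v$ is assumed monotone unless its child is a leaf. We also assume that $c^\pm$ take their values in $J_c$. This can be enforced by truncation, which only reduces the errors. The underestimator at the root is $t_S^-$.

The algorithm \texttt{samp\_optim} starts from $S_1=\{x^0\}$. At iteration $i\geq1$ it computes a bound $m_i\leq\min_Kt_{S_i}^-$ and a point $x^i\in K$, and sets $S_{i+1}=S_i\cup\{x^i\}$. We require only that
\begin{equation}\label{eq:inexact}
t^-_{S_i}(x^i)\leq\tfrac12\bigl(m_i+f(x^i)\bigr).
\end{equation}
Under the hypothesis of~\cite{AGMW}, this holds with $m_i=t^-_{S_i}(x^i)$.

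The number $\gap_i:=f(x^i)-m_i$ bounds both $f(x^i)-f^*$ and $f^*-m_i$. Let $N(\eps)$ be the number of indices $i$, in the whole infinite run, with $\gap_i>\eps$. Put $K_\delta:=\{x\in K:f(x)\leq f^*+\delta\}$, and let $N_v(\delta)$ be the least number of intervals of length $\sqrt\delta$ that cover $u_v(K_\delta)$.

\begin{theorem}[Rate of \texttt{samp\_optim}]\label{th:rate}
Assume~\eqref{eq:inexact} at every iteration, and let $\eps>0$.
\begin{enumerate}
\item[(a)] We have $N(\eps)\leq W\sqrt{8/\eps}$. Hence $\gap_i\to0$ and $\min_{j\leq i}\gap_j\leq8W^2/i^2$.
\item[(b)] We have
\[
N(\eps)\leq3W+\sum_{j\geq0:\ 4^{-j}>\eps}\ \sum_{v=1}^q(1+6\sqrt{\kappa_v})\,N_v(4^{-j}).
\]
\item[(c)] Suppose that $X^*$ is finite, that the $u_v$ are Lipschitz near $X^*$, and that $f-f^*\geq\beta\dist(\cdot,X^*)^2$ on $K$ for some $\beta>0$. Then $N(\eps)=O(\log(1/\eps))$ as $\eps\to0$.
\end{enumerate}
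\end{theorem}

Since $f$ is continuous, (a) contains the convergence theorem of~\cite{AGMW}.

\begin{example}
In Example~\ref{ex:fly} one has $|\partial_4\Delta|\leq40.33$ and $4x_1\Delta\geq2047$ on the box~\cite[Sec.~2.4]{Formal}. We may take $I_1=[-0.9,0.9]$, $\gamma_1=0.65$ and $\Lambda_1=1$. Then $8W^2<17$.
\end{example}

\subsection{Counting Control Points}

The proof of Theorem~\ref{th:rate} rests on two lemmas. The first sharpens the error estimate of~\cite{AGMW}, by measuring distances between arguments instead of distances in $K$.

\begin{lemma}\label{lem:err}
For all $x\in K$, we have $f(x)-t_S^-(x)\leq\sum_v\kappa_v\dist(u_v(x),u_v(S))^2$.
\end{lemma}

\begin{proof}
Fix $x$ and let $e(c)=\max(c-c^-,c^+-c)$ at $x$. This is zero at a leaf. At a binary node with edge weights $\ell_1,\ell_2$, it is at most $\ell_1e(c_1)+\ell_2e(c_2)$. At a node $r_v(c)$ with edge weight $\ell$, choose $a\in u_v(S)$ nearest to $c=u_v(x)$. By~\eqref{eq:par},
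\[
r_v(c)-r_v^-(c^\pm)\leq r_v(c)-\parab^-_{v,a}(c^\pm)\leq\gamma_v(c-a)^2+\ell\,e(c).
\]
The overestimator obeys the same bound. Induction on the tree concludes the proof.
\end{proof}

\begin{lemma}\label{lem:space}
Let $a_0,a_1,\dots$ lie in an interval of length $w$, and let $d_i=\min_{j<i}|a_i-a_j|$. For $\kappa,e>0$,
\[
\sum_{i\geq1}\min(\kappa d_i^2,e)\leq2w\sqrt{\kappa e}.
\]
\end{lemma}

\begin{proof}
The points $a_i$ with $d_i>s$, together with $a_0$, are more than $s$ apart from one another. So there are at most $w/s$ such indices. The sum equals $\int_0^e\#\{i:\kappa d_i^2>\tau\}\,d\tau$, which is at most $\int_0^ew\sqrt{\kappa/\tau}\,d\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Put $d_{v,i}=\dist(u_v(x^i),u_v(S_i))$. By~\eqref{eq:inexact} and Lemma~\ref{lem:err}, $\gap_i/2\leq\sum_v\kappa_vd_{v,i}^2$. Therefore
\begin{equation}\label{eq:charge}
\gap_i>2e\quad\Longrightarrow\quad\sum_v\min(\kappa_vd_{v,i}^2,e)\geq e .
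\end{equation}
Take $e=\eps/2$ and sum over $i$. Lemma~\ref{lem:space} gives $N(\eps)e\leq2W\sqrt e$, which proves (a).

For (b) we sort the iterations by scale, as in~\cite{BCDG,BCG}. Consider those with $\delta/4<\gap_i\leq\delta$, and take $e=\delta/8$. Their points $x^i$ lie in $K_\delta$. For each $v$, split them into $N_v(\delta)$ groups according to a covering interval that contains $u_v(x^i)$. In one group, the first term $\min(\kappa_vd_{v,i}^2,e)$ is at most $e$. By Lemma~\ref{lem:space}, the others add up to at most $2\sqrt{\delta\kappa_ve}\leq6e\sqrt{\kappa_v}$. By~\eqref{eq:charge}, there are at most $\sum_v(1+6\sqrt{\kappa_v})N_v(\delta)$ such iterations. Sum over $\delta=4^{-j}>\eps$ and add $N(1)\leq3W$.

In case (c), $u_v(K_\delta)$ lies within $O(\sqrt\delta)$ of the finite set $u_v(X^*)$. So $N_v$ is bounded, and (b) applies.
\end{proof}

\section{FIXING THE RELAXATION ORDER BY SUBDIVIDING THE ARGUMENTS}\label{sec:cells}

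Condition~\eqref{eq:inexact} still asks for increasingly accurate solutions of nonconvex subproblems. We now dispense with it. No monotonicity of the $r_v$ is needed in this section.

\subsection{A Semidefinite Relaxation with Cells}\label{sec:relax}

We lift $f$ in the manner of Lasserre and Putinar~\cite{LP}. Let $y=(x,y')$, where $y'$ has one variable for each node of $t$ and for each operation inside a leaf. A variable $s$ that stands for an algebraic operation on earlier quantities $a,b$ is defined by one equation, possibly with sign conditions:
\begin{itemize}
\item $s-P=0$ for a polynomial expression $P$, and $sb-a=0$ for $a/b$;
\item $s^p-a=0$ for $a^{1/p}$, with $s\geq0$ if $p$ is even, and $s^2-a^2=0$, $s\geq0$ for $|a|$;
\item $(s-a)(s-b)=0$, with $s\geq a,b$ for $\sup(a,b)$ and $s\leq a,b$ for $\inf(a,b)$.
\end{itemize}
We write $F$ for the variable of the root, $z_v$ for that of the node $r_v$, and $u_v$ for that of its argument. The vector of true values at $x\in K$ is $y(x)$.

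Let $h$ list the constraints above, the $g_j$, the conditions that each node variable lies in its interval $J_c$, and a ball constraint $R^2-|y|^2$. An equation counts as two inequalities. We take $R$ so large that $|y(x)|\leq R$ on $K$ and $I_v\subset[-R,R]$. The equations $z_v=r_v(u_v)$ are not included. A point of $Y=\{h\geq0\}$ that satisfies them equals $y(x)$. The induction of Lemma~\ref{lem:err} shows that
\begin{equation}\label{eq:pen}
|F-f(x)|\leq\sum_v\Lambda_v|z_v-r_v(u_v)|\qquad\text{on }Y.
\end{equation}

A \emph{cell} of $v$ is an interval obtained from $I_v$ by repeated halving. Cells of different nodes are regarded as distinct. To a cell $C$ of $v$ with midpoint $a$ we attach the list
\[
h_C:=\bigl(h,\ \ \tfrac14|C|^2-(u_v-a)^2,\ \ z_v-\parab^-_{v,a}(u_v),\ \ \parab^+_{v,a}(u_v)-z_v\bigr).
\]
Let $\cP_v$ be a subdivision of $I_v$ into cells. Orders $k$ are always such that $2k$ bounds the degrees in $h$. Consider the SDP
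\begin{equation}\label{eq:sos}
\sup_{\mu,\psi_1,\dots,\psi_q}\mu\quad\text{s.t.}\quad F-\mu-\sum_v\psi_v\in M_k(h),\qquad\psi_v\in M_k(h_C)\ \text{ for all $v$ and }C\in\cP_v .
\end{equation}
A feasible solution certifies that $f\geq\mu$ on $K$. Indeed, $y(x)$ satisfies $h_C\geq0$ for a cell $C\in\cP_v$ containing $u_v(x)$, so $\psi_v(y(x))\geq0$.

The dual problem minimizes $L(F)$ over linear forms $L$ and $L_C$ on $\R_{2k}[y]$ such that
\begin{equation}\label{eq:mom}
L(1)=1,\qquad L=\sum_{C\in\cP_v}L_C\ \text{ for every }v,\qquad L_C\geq0\ \text{ on }M_k(h_C).
\end{equation}
These conditions imply $L\geq0$ on $M_k(h)$. There is no duality gap, because~\eqref{eq:sos} is bounded above and is strictly feasible for $\psi_v=1$ and very negative $\mu$.

This is a moment version of Balas's hull relaxation~\cite{Bal}, with one disjunction per node. At a fixed order, its size is proportional to the sum of the numbers $|\cP_v|$.

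\subsection{An Adaptive Subdivision Algorithm}

To a solution of~\eqref{eq:mom} we associate the error indicator
\[
E:=\sum_v\sum_{C\in\cP_v}\kappa_v|C|^2L_C(1).
\]
For given subdivisions it is bounded below by a positive number. So Step~1 of the algorithm in Fig.~\ref{fig:alg} can always be carried out, and requires the SDP to be solved only up to a positive duality gap. Refinement by local error indicators is borrowed from adaptive finite elements~\cite{Dor}. The credits resemble the accounting used in primal-dual covering algorithms~\cite{BE}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\linewidth}
Start with $\cP_v=\{I_v\}$ for all $v$, every cell having credit $0$. For $i=1,2,\dots$:
\begin{enumerate}
\item Choose an order $k_i$. Compute a feasible solution of~\eqref{eq:sos} with value $m_i$, and a solution $(L^i,L^i_C)$ of~\eqref{eq:mom} with indicator $E_i$, such that $L^i(F)-m_i\leq E_i$.
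\item For all $v$ and $C\in\cP_v$, add $\kappa_v|C|^2L^i_C(1)/E_i$ to the credit of $C$.
\item Replace each cell whose credit is at least $1$ by its two halves, with credit $0$.
\end{enumerate}
\end{minipage}}
\caption{\texttt{cell\_optim}: adaptive subdivision of the arguments}\label{fig:alg}
\end{figure}

Each iteration distributes one unit of credit, and each halving uses up at least one. Hence there are at most $q+i$ cells after $i$ iterations.

\begin{definition}\label{def:nd}
A minimizer $x^*\in X^*$ is \emph{nondegenerate} if the following conditions hold.
\begin{enumerate}
\item[(i)] The evaluation of the leaves at $x^*$ meets no root or absolute value of $0$, and no tie in a $\sup$ or an $\inf$. Thus $f$ is $C^2$ near $x^*$.
\item[(ii)] There are $\lambda_j\geq0$ with $\lambda_jg_j(x^*)=0$ such that $f-\sum_j\lambda_jg_j$ has zero gradient at $x^*$, and its Hessian there is positive definite on $\{d:\nabla g_j(x^*)\cdot d=0\text{ whenever }\lambda_j>0\}$.
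\end{enumerate}
\end{definition}

For a box $K$, (ii) says that the Hessian of $f$ is positive definite in the coordinates $j$ with $\partial_jf(x^*)=0$.

\begin{theorem}[Convergence of \texttt{cell\_optim}]\label{th:main}
Every $m_i$ is a certified lower bound of $f^*$, and the following statements hold.
\begin{enumerate}
\item[(a)] There are $B,\theta>0$ such that, for any choice of orders, all $i$ and all $\eps>0$,
\[
f^*-m_i\leq\tfrac54E_i+Bk_i^{-\theta},\qquad\#\{i:E_i>\eps\}\leq12W\sqrt{q/\eps}.
\]
In particular, at a constant order $k$,
\[
f^*-\max_{j\leq i}m_j\leq\frac{180\,qW^2}{i^2}+\frac{B}{k^\theta}.
\]
If $k_i\to\infty$, then $m_i\to f^*$, and every momentwise accumulation point of $(L^i)$ is a probability measure on $y(X^*)$.
\item[(b)] Suppose that every point of $X^*$ is nondegenerate. There are $k^*$, $B'>0$ and $\rho\in(0,1)$ such that, if all $k_i\geq k^*$, then for all $i$ and all $\eps\in(0,1]$,
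\[
f^*-m_i\leq B'E_i,\qquad\#\{i:E_i>\eps\}\leq B'\log(2/\eps),\qquad f^*-\max_{j\leq i}m_j\leq B'\rho^{\,i}.
\]
If moreover $X^*=\{x^*\}$, the first moments satisfy $|L^i(x)-x^*|^2\leq B'E_i$, and so converge to $x^*$.
\end{enumerate}
\end{theorem}

In case (b), with $k_i=k^*$, the algorithm proves~\eqref{eq:goal} by solving $O(\log(1/\eps))$ SDPs. Each has $O(\log(1/\eps))$ blocks of fixed size. The certificate consists of $O(\log(1/\eps))$ parabolas and sums of squares of fixed degree.

\subsection{Convergence at an Arbitrary Order}

\begin{lemma}\label{lem:credit}
Let $\cG$ be a finite family of cells. There are at most $4|\cG|$ iterations in which the cells of $\cG$ contribute at least half of $E_i$.
\end{lemma}

\begin{proof}
In such an iteration, $\cG$ receives at least $1/2$ unit of credit. A cell receives at most $1$ per iteration and disappears once its credit reaches $1$. So it receives less than $2$ during the whole run.
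\end{proof}

\begin{lemma}\label{lem:cell}
Let $C$ be a cell of $v$, put $\delta_C:=\gamma_v|C|^2/4$, and let $p$ be a univariate polynomial of degree at most $2d$, with $d\geq1$. If $p\leq r_v$ on $C$, then $z_v-p(u_v)+\delta_C\in M_d(h_C)$. If $p\geq r_v$ on $C$, then $p(u_v)-z_v+\delta_C\in M_d(h_C)$.
\end{lemma}

\begin{proof}
Let $a$ be the midpoint of $C$, and write $z_v-p+\delta_C=(z_v-\parab^-_{v,a})+(\parab^-_{v,a}+\delta_C-p)$. The first term belongs to $h_C$. The second is nonnegative on $C$ by~\eqref{eq:par}, so the Markov--Luk\'acs theorem applies. The other case is symmetric.
\end{proof}

The order in Lemma~\ref{lem:cell} does not depend on the cell. This is why the order and the number of parabolas can be chosen independently.

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
\emph{Counting.} Let $\cG$ consist of all cells with $\kappa_v|C|^2>\eps/(2q)$. Since $\sum_{C\in\cP_v}L^i_C(1)=1$ for each $v$, the other cells contribute at most $\eps/2$ to $E_i$. The node $v$ has fewer than $2|I_v|/s$ cells longer than $s$, so $|\cG|\leq2W\sqrt{2q/\eps}$. Lemma~\ref{lem:credit} gives the stated count. It follows that $E_i\to0$ and $\min_{j\leq i}E_j\leq144\,qW^2/i^2$.

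\emph{The error bound.} Extend $r_v|_{I_v}$ to a Lipschitz function on $[-R,R]$, constant on each side of $I_v$. Put $T=R+1+\max_v(\max_{I_v}|r_v|+\gamma_v|I_v|^2)$. By Jackson's theorem, there are a constant $c_1$ and, for each $D$, polynomials $p_v,\varphi$ of degree at most $D$ such that, with $\eta=c_1/D$,
\[
|p_v-r_v|\leq\eta\ \text{ on }[-R,R],\qquad\bigl|\varphi(s)-|s|\bigr|\leq\eta\ \text{ on }[-T,T].
\]
Take $D\geq c_1$ and set $\zeta_v=z_v-p_v(u_v)$. Then $|\zeta_v|\leq T$ on $[-R,R]^{\bar n}$. The polynomial
\[
P:=F-f^*+\sum_v\Lambda_v\bigl(\varphi(\zeta_v)+3\eta\bigr)
\]
has degree at most $D^2$ and is bounded on that cube independently of $D$. By~\eqref{eq:pen}, $P\geq\eta\sum_v\Lambda_v$ on $Y$. Theorem~\ref{th:BM} yields constants $c_2,b\geq2$ such that $P\in M_k(h)$ whenever $k\geq c_2D^b$.

Let $C$ be a cell of $v$, and put $\delta=\delta_C+\eta\leq T$. By Lemma~\ref{lem:cell}, $\delta\pm\zeta_v\in M_D(h_C)$. Hence
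\[
\delta^2-\zeta_v^2=\frac{(\delta+\zeta_v)^2(\delta-\zeta_v)+(\delta-\zeta_v)^2(\delta+\zeta_v)}{2\delta}\in M_{2D}(h_C).
\]
The polynomial $\delta+\eta-\varphi$ is nonnegative on $[-\delta,\delta]$. Substituting $\zeta_v$ in its Markov--Luk\'acs representation gives $\delta_C+2\eta-\varphi(\zeta_v)\in M_{2D^2}(h_C)$. Apply $L_C^i$, multiply by $\Lambda_v$, and sum over all cells. For $k_i\geq c_2D^b$ we get
\begin{equation}\label{eq:phi}
\sum_v\Lambda_vL^i(\varphi(\zeta_v))\leq\tfrac14E_i+2\eta\sum_v\Lambda_v .
\end{equation}
Combine this with $L^i(P)\geq0$ and $L^i(F)\leq m_i+E_i$ to obtain
\[
f^*-m_i\leq\tfrac54E_i+5\eta\sum_v\Lambda_v .
\]
For large $k_i$, take $D=\lfloor(k_i/c_2)^{1/b}\rfloor$ and $\theta=1/b$. The finitely many remaining orders are covered by enlarging $B$, since $m_i\geq L^i(F)-E_i\geq-R-E_i$.

\emph{Accumulation points.} If $k_i\to\infty$, an accumulation point $L$ is nonnegative on $M(h)$, so it is a probability measure on $Y$. In~\eqref{eq:phi}, pass to the limit first in $i$ and then in $D$. This gives $\int|z_v-r_v(u_v)|\,dL=0$ for all $v$, so $L$ is carried by $y(K)$. Finally $L^i(F)\leq f^*+E_i$ gives $L(F)\leq f^*$, so $L$ is carried by $y(X^*)$.
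\end{proof}

\subsection{Geometric Convergence at a Fixed Order}

For (b) we compare all the relaxations with one auxiliary identity, which the algorithm never computes. The next lemma is a form of the local-global principle of Scheiderer~\cite{Sch} and Marshall~\cite{Mar}. We prove it because our active constraints have linearly dependent gradients. A function has a \emph{nondegenerate zero} at a point if its value and gradient vanish there and its Hessian is positive definite.

\begin{lemma}\label{lem:lg}
Let $G=(G_j)$ be a list of polynomials containing a ball constraint, and let $X$ be a finite nonempty subset of $Z=\{G\geq0\}$. Let $P$ be a polynomial that is positive on $Z\setminus X$. Suppose that for each $y\in X$ there are polynomials $\pi_{y,j}$, each identically zero or positive at $y$, such that $P-\sum_j\pi_{y,j}G_j$ has a nondegenerate zero at $y$. Then $P\in M(G)$.
\end{lemma}

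\begin{proof}
By Hermite interpolation, choose polynomials $s_j$ such that $s_j^2$ and $\pi_{y,j}$ have the same second-order Taylor expansion at each $y\in X$. Let $\mathfrak m_y$ be the ideal of the point $y$. Let $b$ be a vector of generators of the ideal $\mathfrak a=\prod_{y\in X}\mathfrak m_y$ of $X$, scaled so that $|b|\leq1$ on $Z$. Put
\[
P_l:=P-(1-|b|^4)^{2l}\sum_js_j^2G_j .
\]
Each $P_l$ has nondegenerate zeros on $X$, and $P_l\geq P_0$ on $Z$. There is an open neighbourhood $V$ of $X$ with $P_0>0$ on $V\setminus X$. On $Z\setminus V$, $P_l$ tends uniformly to $P$. So we can fix $l$ with $P_l>0$ on $Z\setminus X$. It suffices to show that $P_l\in M(G)$.

The ideals $\mathfrak m_y$ are comaximal, so $P_l\in\bigcap_{y\in X}\mathfrak m_y^2=\mathfrak a^2$. Thus $P_l=b^THb$ for a symmetric polynomial matrix $H$. Let $w_1,\dots,w_e$ generate the module of polynomial vectors $w$ with $w\cdot b=0$, and put $\Theta=\sum_iw_iw_i^T$. We check that $H(y)$ is positive definite on $\ker\Theta(y)$ for every $y\in Z$.

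If $y\notin X$, then $b(y)\neq0$, and the relations $b_ib_j-b_jb_i=0$ force $\ker\Theta(y)\subset\R\,b(y)$. The claim follows from $P_l(y)>0$.

If $y\in X$, let $\xi$ be orthogonal to the range of the Jacobian $Db(y)$. Then $\xi\cdot b\in\mathfrak a\cap\mathfrak m_y^2=\mathfrak m_y\mathfrak a$. So $\xi\cdot b=a\cdot b$ for a polynomial vector $a$ with $a(y)=0$, and $\xi-a$ is a relation whose value at $y$ is $\xi$. Hence $\ker\Theta(y)$ lies in the range of $Db(y)$. The claim follows from $2\,Db(y)^TH(y)Db(y)=\nabla^2P_l(y)\succ0$.

By Finsler's lemma, $H+\Gamma\Theta\succ0$ on $Z$ for some $\Gamma$. Theorem~\ref{th:SH} then gives $P_l=b^T(H+\Gamma\Theta)b\in M(G)$.
\end{proof}

\begin{lemma}\label{lem:id}
Suppose that every point of $X^*$ is nondegenerate. Then $X^*$ is finite. Put
\[
U_v:=u_v(X^*),\qquad\omega_v(u):=\prod_{a\in U_v}(u-a)^2,\qquad\Phi:=\prod_{x^*\in X^*}|x-x^*|^2+\sum_v\omega_v(u_v).
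\]
There are $\eta>0$, polynomials $p_v^-\leq r_v\leq p_v^+$ on $I_v$, and sums of squares $\tau_v^\pm$ such that
\begin{equation}\label{eq:id}
F-f^*-\eta\Phi-\sum_v\Bigl[\tau_v^-\bigl(z_v-p_v^-(u_v)\bigr)+\tau_v^+\bigl(p_v^+(u_v)-z_v\bigr)\Bigr]\in M(h).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: an augmented Lagrangian.} Fix $x^*\in X^*$ and $y^*=y(x^*)$. Let $e(y)=0$ be the system of equations defining $y'$, now including $z_v-r_v(u_v)=0$. By Definition~\ref{def:nd}(i), the Jacobian $\partial e/\partial y'$ at $y^*$ is triangular with nonzero diagonal. So, near $y^*$, the set $\{e=0\}$ is a $C^2$ graph over $x$. Choose $\nu$ such that
\[
\mathcal L:=F-f^*-\sum_j\lambda_jg_j-\nu\cdot e
\]
has zero derivative in $y'$ at $y^*$. On the graph, $\mathcal L$ equals $f-f^*-\sum_j\lambda_jg_j$. By (ii), $\mathcal L$ and its full gradient vanish at $y^*$. Its Hessian is positive definite on the common kernel of the $\nabla e_l$ and of the $\nabla g_j$ with $\lambda_j>0$.

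Let $G$ be the list made of $h$ and the functions $\pm(z_v-r_v(u_v))$. Write each $\nu_l$ as a difference of two positive numbers. Then $\mathcal L=F-f^*-\sum_{j\in\mathcal J}\lambda_jG_j$, where $\lambda_j>0$ and $G_j(y^*)=0$ for $j\in\mathcal J$, and $\mathcal J$ contains both signs of every equation. By Finsler's lemma, there is $\Gamma>0$ such that
\[
\Psi:=F-f^*-\sum_{j\in\mathcal J}\lambda_j(1-\Gamma G_j)G_j=\mathcal L+\Gamma\sum_{j\in\mathcal J}\lambda_jG_j^2
\]
has a nondegenerate zero at $y^*$. Near $y^*$ we have $F-f^*\geq\Psi$ on $\{G\geq0\}$. Hence $x^*$ is isolated in the compact set $X^*$, which is therefore finite.

\emph{Step 2: polynomial enclosures.} Let $I_v'$ be a compact interval with $I_v$ in its interior, on which $r_v$ is $C^2$. There is a constant $c_3$ such that, for all $v$,
\begin{equation}\label{eq:omega}
\dist(u,U_v)^2\leq c_3\,\omega_v(u)\qquad\text{on }I_v' .
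\end{equation}
By Weierstrass approximation and Hermite interpolation, there are polynomials $p$ arbitrarily close to $r_v$ in $C^2(I_v')$ with $p=r_v$ and $p'=r_v'$ on $U_v$. By Taylor's formula and~\eqref{eq:omega}, the polynomials $p\pm c_3\|p''-r_v''\|_\infty\,\omega_v$ enclose $r_v$. So for each $\eta>0$ there are polynomials $p_v^-\leq r_v\leq p_v^+$ that are tangent to $r_v$ on $U_v$ and within $\eta$ of it in $C^2(I_v')$.

Let $G^\eta$ be obtained from $G$ by replacing $z_v-r_v$ with $z_v-p_v^-$, and $r_v-z_v$ with $p_v^+-z_v$. Put $Z_\eta=\{G^\eta\geq0\}$, so that $y(K)\subset Z_\eta\subset Y$. Put also $P^\eta=F-f^*-\eta\Phi$.

\emph{Step 3: positivity.} For each $y^*\in y(X^*)$, with the data of Step~1, set
\[
\Psi^\eta:=P^\eta-\sum_{j\in\mathcal J}\lambda_j(1-\Gamma G^\eta_j)G^\eta_j .
\]
Its value and gradient vanish at $y^*$, by the tangency and because $\Phi$ and $\nabla\Phi$ vanish there. Moreover $\Psi^\eta\to\Psi$ in $C^2$ near $y^*$ as $\eta\to0$. So there is an open ball centred at $y^*$, independent of $\eta$, on which $\nabla^2\Psi^\eta\succ0$ and $\Gamma G_j^\eta\leq1$ for all $j\in\mathcal J$ and all small $\eta$. At the points of $Z_\eta$ in this ball, other than $y^*$, we get $P^\eta\geq\Psi^\eta>0$.

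For small $\eta$, $P^\eta$ is also positive on the part of $Z_\eta$ outside these finitely many balls. Otherwise, letting $\eta\to0$ in the compact set $Y$ would give a point outside the balls with $F\leq f^*$ and $z_v=r_v(u_v)$ for all $v$. Such a point belongs to $y(X^*)$, a contradiction. Lemma~\ref{lem:lg} now gives $P^\eta\in M(G^\eta)$, which is~\eqref{eq:id}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Fix the identity~\eqref{eq:id}, and $d\geq1$ such that $2d$ bounds the degrees of $\Phi$ and of the $p_v^\pm$. Because of the ball constraint, there is $B_0>0$ with $B_0-\tau_v^\pm\in M(h)$ for all $v$. Choose $k^*$ such that these polynomials and the one in~\eqref{eq:id} lie in $M_{k^*}(h)$, and such that $k^*\geq d$ and $2k^*\geq2d+\deg\tau_v^\pm$. None of these choices involves the subdivisions.

\emph{The error bound.} Let $k_i\geq k^*$ and $C\in\cP_v$. Lemma~\ref{lem:cell} gives $\tau_v^-(z_v-p_v^-+\delta_C)\in M_{k^*}(h_C)$. Hence
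\[
L^i_C\bigl(\tau_v^-(z_v-p_v^-)\bigr)\geq-\delta_CL^i_C(\tau_v^-)\geq-B_0\,\delta_CL^i_C(1).
\]
The same bound holds for $\tau_v^+(p_v^+-z_v)$. Apply $L^i$ to~\eqref{eq:id}, expanding it as $\sum_{C\in\cP_v}L_C^i$ on the terms of index $v$. Using $L^i(F)\leq m_i+E_i$, we obtain
\begin{equation}\label{eq:key}
f^*-m_i+\eta L^i(\Phi)\leq B_1E_i,\qquad B_1:=1+\frac{B_0}{2\min_v\Lambda_v}.
\end{equation}
Here $f^*-m_i\geq0$, and $L^i$ is nonnegative on each summand of $\Phi$, since these are sums of squares. This proves the bound on $f^*-m_i$. If $X^*=\{x^*\}$, it also gives $|L^i(x)-x^*|^2\leq L^i(|x-x^*|^2)\leq B_1E_i/\eta$.

\emph{Counting.} By the Markov--Luk\'acs theorem, $L^i_C(\omega_v)\geq L^i_C(1)\min_C\omega_v$. Together with~\eqref{eq:omega} and~\eqref{eq:key}, this yields
\begin{equation}\label{eq:conc}
\sum_v\sum_{C\in\cP_v}\kappa_v\dist(C,U_v)^2L^i_C(1)\leq B_2E_i,\qquad B_2:=\frac{c_3B_1\max_v\kappa_v}{\eta}.
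\end{equation}
Put $\beta=2\sqrt{B_2}$, and let $\cG$ consist of all cells with
\[
\kappa_v|C|^2>\frac{\eps}{4q}\qquad\text{and}\qquad\dist(C,U_v)\leq\beta|C| .
\]
Suppose that $E_i>\eps$. The cells that violate the first condition contribute at most $\eps/4<E_i/4$ to $E_i$. By~\eqref{eq:conc}, those that violate the second contribute at most $B_2E_i/\beta^2=E_i/4$. So $\cG$ contributes at least half of $E_i$.

The cells of $v$ in $\cG$ have $O(\log(2/\eps))$ possible lengths, and there are at most $(2\beta+2)|U_v|$ of each length. By Lemma~\ref{lem:credit}, $\#\{i:E_i>\eps\}=O(\log(2/\eps))$. Thus $\min_{j\leq i}E_j$ decreases geometrically, and~\eqref{eq:key} completes the proof.
\end{proof}

\section{LOWER BOUNDS}\label{sec:lower}

\subsection{The Number of Parabolas}

Consider a sum $f=f_0+\sum_vr_v(u_v)$ with $f_0,u_v\in\mathcal A$, which is the form of the Flyspeck inequalities treated in~\cite{AGMW}. We take the intervals $J_c$ large enough that no truncation occurs. For finite nonempty sets $A_v\subset I_v$, the underestimator is
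\[
t^-=f_0+\sum_v\max_{a\in A_v}\parab^-_{v,a}(u_v).
\]
Let $N^*(\eps)$ be the least value of $\sum_v|A_v|$ for which $t^-\geq f^*-\eps$ on $K$. The symbol $\asymp$ means equality up to positive constant factors, as the argument tends to $0$.

\begin{theorem}\label{th:opt}
Let $f$ be such a sum, with $r_v$ analytic near $I_v$ and $\gamma_v>\max_{I_v}|r_v''|$. There is a rational $\alpha\in[0,1/2]$ such that every run of \texttt{samp\_optim} satisfying~\eqref{eq:inexact} obeys
\[
N(\eps)=O(\log(1/\eps))\ \text{ if }\alpha=0,\qquad N(\eps)\asymp N^*(\eps)\asymp\eps^{-\alpha}\ \text{ if }\alpha>0 .
\]
If some $u_v(X^*)$ is infinite, then $\alpha=1/2$.
\end{theorem}

\begin{proof}
The set $\{(\delta,u):0\leq\delta\leq1,\ u\in u_v(K_\delta)\}$ is globally subanalytic. We use two standard properties of this class~\cite{DM}. First, the fibres $u_v(K_\delta)$ consist of a bounded number of intervals and points, whose endpoints are subanalytic in $\delta$. Second, a bounded subanalytic function of $\delta>0$ either vanishes for small $\delta$ or is equivalent to a nonzero multiple of $\delta^b$, with $b\geq0$ rational.

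Apply the second property to the length $\ell_v(\delta)$ of the fibre. By the first, $N_v(\delta)\asymp1+\ell_v(\delta)/\sqrt\delta$. So $\sum_vN_v(\delta)\asymp\delta^{-\alpha}$ for a rational $\alpha\in[0,1/2]$. If $u_v(X^*)$ is infinite, it contains an interval, and $\alpha=1/2$. Theorem~\ref{th:rate}(b) gives the upper bounds on $N(\eps)$.

Since $\gamma_v>\max|r_v''|$, there is $\beta>0$ with $r_v(u)-\parab^-_{v,a}(u)\geq\beta(u-a)^2$ for all $v$ and $a,u\in I_v$. If $t^-\geq f^*-\eps$ and $x\in K_\eps$, then
\[
\beta\dist(u_v(x),A_v)^2\leq f(x)-t^-(x)\leq2\eps .
\]
So $N_v(\eps)=O(|A_v|)$, and $\eps^{-\alpha}=O(N^*(\eps))$. Finally, one of the first $N(\eps)+1$ iterations has $\gap_i\leq\eps$, whence $N^*(\eps)\leq q(N(\eps)+1)$.
\end{proof}

The function $\arctan x+\arctan(1/x)$ is constant on $[1,2]$, so it has $\alpha=1/2$. Thus the exponent in Theorem~\ref{th:rate}(a) is optimal.

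\subsection{A Nondegenerate Example}

Let $f(x)=1-\cos x$ on $[-\pi,\pi]$, viewed as a single univariate node, with any admissible curvature $\gamma\geq1$. Its only minimizer is nondegenerate, and $f^*=0$. The obvious way to minimize $\max_{a\in A}\parab_a^-$ is to minimize a variable $z$ under the cuts $z\geq\parab_a^-(x)$, together with bounds on $x$ and $z$.

\begin{proposition}\label{prop:cos}
Let $A\subset[-\pi,\pi]$ be finite and nonempty, and let $0<\eps\leq10^{-5}$.
\begin{enumerate}
\item[(a)] If $\max_{a\in A}\parab^-_a\geq-\eps$ on $[-\pi,\pi]$, then $|A|\geq\log_7\bigl(\pi/(4\sqrt\eps)\bigr)$.
\item[(b)] Let $h$ consist of the cuts $z-\parab_a^-(x)$, $a\in A$, and of any polynomials in $(x,z)$ that are nonnegative on $[-1,1]^2$. If $z+\eps\in M_k(h)$, then $k\geq c_4/\sqrt\eps$, where $c_4>0$ is an absolute constant.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\gamma=1$, the polynomial $x^2/2-\parab_a^-(x)$ is a monic quadratic. It is nonnegative on $\R$, since $\parab_a^-\leq1-\cos x\leq x^2/2$. Increasing $\gamma$ lowers the parabola. So in all cases there is $b_a\in\R$ with
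\begin{equation}\label{eq:cos}
\parab_a^-(x)\leq x^2/2-(x-b_a)^2 .
\end{equation}

(a) If $x\geq4\sqrt\eps$ and $\parab_a^-(x)\geq-\eps$, then $|x-b_a|\leq3x/4$, that is, $x\in[4b_a/7,4b_a]$. The endpoints of this interval have ratio $7$, and these intervals must cover $[4\sqrt\eps,\pi]$.

(b) Write the multiplier of the cut $a$ as $|Q_a|^2$, where $Q_a$ is a vector of polynomials of degree at most $k$. Let $Q=(Q_a)_{a\in A}$. By~\eqref{eq:cos},
\begin{equation}\label{eq:Q}
\sum_a|Q_a|^2\bigl(z-x^2/2+(x-b_a)^2\bigr)\leq z+\eps\qquad\text{on }[-1,1]^2 .
\end{equation}
We first show that $Q$ varies quickly. Put $y_0=(0,-2\eps)$, $y_1=(40\sqrt\eps,-2\eps)$ and $A'=\{a:b_a\geq5\sqrt\eps\}$.

At $y_0$, \eqref{eq:Q} reads $\eps+\sum_a|Q_a|^2b_a^2\leq2\eps|Q|^2$. So $|Q(y_0)|^2\geq1/2$, and $A'$ carries at most $2/25$ of $|Q(y_0)|^2$. At $y_1$, it reads $\eps+\sum_a|Q_a|^2(40\sqrt\eps-b_a)^2\leq802\,\eps|Q|^2$. So $Q(y_1)\neq0$, and $A\setminus A'$ carries at most $802/35^2<2/3$ of $|Q(y_1)|^2$. The unit vectors in the directions of $Q(y_0)$ and $Q(y_1)$ are therefore at distance at least $\sqrt{1/3}-\sqrt{2/25}>1/4$. Consequently
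\begin{equation}\label{eq:jump}
|Q(y_0)-Q(y_1)|\geq|Q(y_0)|/8\geq1/12 .
\end{equation}

We now bound this variation from above. If $z\geq x^2+\eps$, then $z-x^2/2\geq(z+\eps)/2$, and~\eqref{eq:Q} gives $|Q|^2\leq2$. For a unit vector $\xi$, the polynomial $\chi(x,w)=\xi\cdot Q(x,x^2+w)$ has degree at most $2k$, and $|\chi|\leq\sqrt2$ on $[-\frac12,\frac12]\times[\eps,\frac12]$.

We may assume that $k\sqrt\eps\leq1$. A polynomial of degree $D$ bounded by $1$ on $[-1,1]$ is bounded by $e^{D\sqrt{2s}}$ on $[-1-s,1+s]$, by Chebyshev's extremal inequality. Applying this in $w$ bounds $|\chi|$ by an absolute constant on $[-\frac12,\frac12]\times[-1602\eps,\frac12]$. On the part of this rectangle where $|x|\leq1/4$, the inequalities of Bernstein and Markov give $|\partial_x\chi|=O(k)$ and $|\partial_w\chi|=O(k^2)$. In the coordinates $(x,w)$, the points $y_0$ and $y_1$ are $(0,-2\eps)$ and $(40\sqrt\eps,-1602\eps)$. Hence
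\[
|Q(y_0)-Q(y_1)|=O(k\sqrt\eps+k^2\eps)=O(k\sqrt\eps),
\]
with absolute constants. Comparison with~\eqref{eq:jump} concludes the proof.
\end{proof}

By (a), the logarithm in Theorem~\ref{th:rate}(c) is unavoidable, however the control points are chosen. By (b), plain cuts leave an error of order at least $1/k^2$, however many are used. On the same instance and with the same family of parabolas, \texttt{cell\_optim} converges geometrically at a fixed order.

\section{CONCLUSION}

The number of iterations of the adaptive max-plus method is governed by one-dimensional images of the near-optimal sets of $f$. This gives sharp rates that do not depend on the dimension. When each node is encoded as a disjunction over cells, the subproblems need not be solved exactly, and the errors due to the parabolas and to the relaxation order add up. For nondegenerate minimizers, the second error vanishes at a finite order.

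Some questions remain. The order $k^*$ and the exponent $\theta$ depend on the instance, and our proof does not bound $k^*$ in terms of the input. Certificate sizes are counted in real coefficients, so a proof assistant would also need a rounding analysis. Finally, \texttt{cell\_optim} has not been tested numerically.

\end{document}
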